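\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{{\cal C}}
\newcommand{\pv}{\mathfrak{p}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\medskip}
\newcommand{\subs}[1]{\medskip\noindent{\it #1}\par\smallskip}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf An exact theory for one-sided tests:\\
Multinormal mean with nuisance covariance matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}

\begin{quote}\small
For a $p$-variate normal sample of size $n$ with completely unknown covariance matrix, we study
the test of a zero mean against an arbitrary closed convex cone. We show that one explicit test,
the conditional score test, meets the requirements of Fisher and of Neyman and Pearson together.
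Its $p$-value is exact, and it is strictly unbiased for every cone, every $n>p$ and every level
below $1/2$. In that range its $p$-value differs on average by $O((p+\log n)/\sqrt n)$ from the
one available when the covariance matrix is known. The proof of unbiasedness rests on an
exchange inequality for projections onto data-dependent cones. When the cone is the null
hypothesis, the same inequality shows that rotation and sign-change tests based on the
likelihood ratio statistic keep their level on the whole cone, for all $n$ and $p$. This settles
a question of Koning and Bekker; for the maximum $t$ statistic the answer is negative. We also
prove that the powers of the likelihood ratio test and of the union-intersection test increase
along every ray of the cone.
\end{quote}

{\small{\it AMS subject classification}: 62H15, 62F30, 62G10.}

\sect{1. Introduction and basic notions}

Let $X_1,\ldots,X_n$ be a random sample from $N_p(\theta,\Sigma)$, $n>p\ge2$, where $\Sigma$ may
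be any member of the set $\cal M$ of positive definite matrices. We study the problem
\begin{equation}
H_0:\theta=0\quad\hbox{vs.}\quad H_1:\theta\in\C\setminus\{0\}, \tag{1.1}
\end{equation}
where $\C\ne\{0\}$ is a closed convex cone. The standard examples are the positive orthant and a
half-space. A cone with more than $p$ edges is a linear image of neither, so we keep $\C$
general.

When $\C=R^p$, Hotelling's $T^2$-test has an exact $p$-value, is unbiased and has monotone power.
When $\Sigma$ is known, the same holds for the likelihood ratio test (LRT) against a cone
(Kud\^o [5], Mukerjee et al.\ [10]), and Hu and Wright [3] allow an unknown scale factor. The
combination of a cone and an unknown $\Sigma$ is harder. For the orthant, the null distributions
of the LRT (Perlman [11]) and of the union-intersection test (UIT; Sen and Tsai [13]) depend on
$\Sigma$, and least favourable critical values make both tests biased. Tang [15] obtained an
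unbiased test by enlarging the orthant to a half-space, which gives up most of the restriction.
Perlman and Wu [12] questioned the pursuit of unbiasedness in such problems. Tsai [16], our
starting point, seeks a framework for (1.1) that reconciles the schools of testing, and proposes
to reach it by giving less weight to $p$-values and to unbiasedness. We show that neither has
to be given up.

The closest earlier work is that of Wang and McDermott [17]. For the orthant they conditioned
the LRT on the uncentered cross-product matrix, and they state that the resulting similar test
is unbiased. We borrow their conditioning, which also underlies the exact tests of L\"auter [6]
and Glimm et al.\ [2], but we neither use nor re-examine their unbiasedness statement. We apply
the conditioning to an arbitrary cone and to a one-sided score statistic in the sense of
Silvapulle and Silvapulle [14]. The choice of statistic is essential to our proof.

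In Section 2 we prove that the LRT and the UIT have monotone power for every cone and every
$\Sigma$. Related questions were studied for the half-space in [15] and for the orthant in [13].
Section 3 contains the main result, the strict unbiasedness of the conditional score test, and
a comparison with the case of known $\Sigma$. In Section 4 the cone becomes the null hypothesis.
There Koning and Bekker [4] proposed sign-change tests, found by simulation that the size is
controlled, and left the finite-sample proof open. We prove it for their statistic $T_+$ and
disprove it for their statistic $t_{\max}$. Section 5 adds Wald's criterion.

\sect{2. Fixed critical values or conditional $p$-values?}

Let $X$ be the $n\times p$ matrix with rows $X_i'$, and put
\[
u=n^{-1/2}(1,\ldots,1)',\qquad y=X'u,\qquad V=X'X,\qquad S=V-yy'.
\]
We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first coordinate vector. For
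$A\in\cal M$, let $\|z\|_A^2=z'A^{-1}z$ and let $\pi_A(z;\C)$ be the projection of $z$ onto $\C$
in this norm. The polar cone is $\C^\circ=\{a:a'\vartheta\le0\ \hbox{for all}\ \vartheta\in\C\}$.

\subs{2.1 The LRT, the UIT and the score test}

Let $T^2=\|y\|_S^2$ and $D=\|y-\pi_S(y;\C)\|_S$. The UI, LR and score statistics are
\begin{equation}
U=T^2-D^2,\qquad L=\frac{T^2-D^2}{1+D^2},\qquad Q=\|\pi_V(y;\C)\|_V^2. \tag{2.1}
\end{equation}
Thus $nQ$ is the known-covariance statistic with $\Sigma$ replaced by its null estimate $V/n$.

Put $B=\|y\|_V^2=T^2/(1+T^2)$ and $W=\|y-\pi_V(y;\C)\|_V$. By duality,
\begin{equation}
W=\max\{u'Xa:\ a\in\C^\circ,\ |Xa|\le1\}. \tag{2.2}
\end{equation}
The same formula with the constraint $a'Sa\le1$ gives $D$, whence $W^2=D^2/(1+D^2)$. Therefore
$Q=B-W^2=L/(1+T^2)$.

Each statistic in (2.1) increases with $B$ and decreases with $W$. So each test with a fixed
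critical value $c>0$ has an acceptance region of the form
\begin{equation}
\{W\ge k(B)\},\qquad k\ge0\ \hbox{nondecreasing}. \tag{2.3}
\end{equation}
All these statistics are unchanged when one nonsingular linear map is applied to the
observations and to $\C$. As the cone is arbitrary, we may assume in proofs that $\Sigma=I$ and
that a given nonzero vector of $\C$ is a positive multiple of $e_1$.

\subs{2.2 Power monotonicity}

\stat{Theorem 2.1}{Let $\Sigma\in\cal M$, $\delta\in\C\setminus\{0\}$ and $\theta\in R^p$, with
$\delta'\Sigma^{-1}\theta\ge0$. The power of the test (2.3) at $(\theta+t\delta,\Sigma)$ is
nondecreasing in $t\ge0$. For the LRT and the UIT it is strictly increasing.}

\pf Take $\Sigma=I$ and $\delta$ a positive multiple of $e_1$. The first column $x$ of $X$ is
$N_n(\tau u,I)$, where $\tau\ge0$ increases with $t$. The other columns are independent of $x$
and their law is free of $t$. Condition on them and let $\cal E$ be their span. Write
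\[
u=\xi+bv,\qquad x=\gamma+rs,\qquad \sigma=s'v,
\]
with $\xi,\gamma\in\cal E$, $b,r>0$, and unit vectors $v,s\in{\cal E}^\perp$. The projection of
$u$ onto the column space of $X$ is $\hat u=\xi+b\sigma s$, and
$B=|\hat u|^2=|\xi|^2+b^2\sigma^2$. Hence $\kappa=k(B)$ is a nondecreasing function of
$|\sigma|$.

Let ${\cal K}_\kappa=\{z:u'z\ge\kappa|z|\}$, a convex cone. By (2.2), the test accepts if and
only if $\kappa=0$ or $Xa\in{\cal K}_\kappa$ for some nonzero $a\in\C^\circ$. Since $e_1\in\C$,
we have $Xa=f-\lambda x$ with $f\in\cal E$ and $\lambda=-a_1\ge0$. Convexity of
${\cal K}_\kappa$ gives the following fact.
\begin{quote}
($*$) If $w\in{\cal K}_\kappa$, and $x$ and $x+w$ have the same direction $s$, then acceptance
at $x+w$ implies acceptance at $x$.
\end{quote}
Split the acceptance region into ${\cal A}_1$, where $\kappa\le|\xi|$, and ${\cal A}_2$, where
$\kappa>|\xi|$. We show that the probability of each part is nonincreasing in $\tau$.

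(i) If $\kappa\le|\xi|$ then $\xi\in{\cal K}_\kappa$. By ($*$), the indicator of ${\cal A}_1$ is
nonincreasing in the direction $\xi$. For the direction $v$ we use the argument along lines
familiar from the case of known $\Sigma$. Consider $x=x_0+\eta v$ with $x_0\perp v$ and
$x_0\notin\cal E$. Replace $\eta>0$ by $\tilde\eta$ with $|\tilde\eta|\le\eta$. Then $\kappa$ and
$|f-\lambda x|$ do not increase, and $u'(f-\lambda x)$ does not decrease, so membership in
${\cal A}_1$ is preserved. The section of ${\cal A}_1$ is thus a disjoint union of an interval
symmetric about $0$ and a subset of $(-\infty,0]$. The $N(\tau b,1)$ probability of each is
nonincreasing in $\tau\ge0$. Hence, under the mean $\tau_1\xi+\tau_2bv$, the probability of
${\cal A}_1$ is nonincreasing in $\tau_1$ and in $\tau_2\ge0$.

(ii) At a point of ${\cal A}_2$ there is a nonzero $z=f-\lambda x$ with
\[
|\xi||z|<\kappa|z|\le u'z=\hat u'z=\xi'z-\lambda rb\sigma .
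\]
It follows that $\sigma<0$, and that $\kappa\le|\hat u|$, so $\hat u\in{\cal K}_\kappa$. Use
polar coordinates in ${\cal E}^\perp$ and fix a direction $s$ with these two properties. We have
$|x-\tau u|^2=|x-\tau\hat u|^2+\tau^2(1-B)$. After a translation by $\tau\hat u$, the
contribution of $s$ to the probability of ${\cal A}_2$ is a constant times
\[
e^{-\tau^2(1-B)/2}\int_{\cal E}\int_{-\infty}^{\infty}
1_{{\cal A}_2}(\gamma+rs+\tau\hat u)\,(r+\tau b\sigma)_+^{n-p}\,
e^{-(|\gamma|^2+r^2)/2}\,dr\,d\gamma .
\]
By $\sigma<0$ and ($*$), the integrand is nonincreasing in $\tau$. So is the factor in front.

Finally, as $t\to\infty$, $D$ is bounded in probability and $T^2\to\infty$. The powers of the LRT
and the UIT therefore tend to $1$. They are less than $1$ and real analytic in $t$, so they are
constant on no interval. \done

Taking $\theta=0$, we see that for each $\Sigma$ the power on $\C$ is smallest at the origin. The
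bias of the LRT and the UIT is thus due entirely to the variation of the null rejection
probability with $\Sigma$.

\subs{2.3 The conditional score test}

For a $k\times p$ matrix $M$ and $h\in R^k$, define
\begin{equation}
\ell(h;M)=\max\{v'h:\ |v|\le1,\ M'v\in\C\}. \tag{2.4}
\end{equation}
This is the length of the Euclidean projection of $h$ onto the cone $\{v:M'v\in\C\}$. If $R$ is
$p\times p$ with $R'R=V$, and $y=R'h$, then $Q=\ell(h;R)^2$.

Let $G\sim N_n(0,I)$, let $Z$ consist of its first $p$ coordinates, and let $\nu$ be the law of
$Z/|G|$. Under $H_0$ the law of $X$ is invariant under left multiplication by orthogonal
matrices, so $h$ has law $\nu$ given $V$.

We recall the chi-bar-square formula (see McCoy and Tropp [8] for general cones). If
$z\sim N_p(0,A)$, then $(\|\pi_A(z;\C)\|_A^2,\ \|z-\pi_A(z;\C)\|_A^2)$ is distributed as a mixture
of independent pairs $(\chi_j^2,\chi^2_{p-j})$, $0\le j\le p$, with weights $w_j(A)$. Here
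$w_0(A)\le1/2$ because $\C\ne\{0\}$. Let $\bar G_j$ be the upper tail of the
Beta$(j/2,(n-j)/2)$ distribution. The $p$-value of $Q$ given $V$ is then
\begin{equation}
\pv=\sum_{j=1}^{p}w_j(V)\,\bar G_j(Q)\quad\hbox{if } Q>0,\qquad \pv=1\quad\hbox{if } Q=0.
\tag{2.5}
\end{equation}

Fix $0<\alpha<1/2$. The {\it conditional score test} (CST) rejects when $\pv<\alpha$.
Equivalently, it rejects when $\ell(h;R)>c(R)$, where $c(R)$ is the unique solution of
$\nu\{g:\ell(g;R)>c(R)\}=\alpha$. The CST is similar by construction.

Its unbiasedness cannot be argued for each $V$ separately. For any test $\varphi$, put
$m(V)=\E_0[\varphi y\mid V]$. The conditional power at $(t\theta,\Sigma)$ has derivative
$\sqrt n\,\theta'\Sigma^{-1}m(V)$ at $t=0$. Whenever $\theta$ and $m(V)$ are linearly independent,
this is negative for some $\Sigma$. Nor does Theorem 2.1 apply, since a shift of the data moves
the critical value as well as the statistic.

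\sect{3. A reconciliation of the Fisher and Neyman-Pearson approaches}

We shall condition on a matrix that depends on the true mean. Given this matrix, each value of
$h$ is tested with its own cone and its own critical value. The first inequality below shows
that essentially one of these acceptance regions contains all the accepted values. The second
bounds the probability of such a region.

\subs{3.1 Two inequalities}

\stat{Proposition 3.1}{(Exchange inequality.) For every $k\times p$ matrix $M$, every $\mu\in\C$
and all $g,h\in R^k$,
\[
\ell(h;M+g\mu')\le\max\{\ell(g;M+g\mu'),\ \ell(h;M+h\mu')\}.
\]}

\pf Let $v$ attain the maximum (2.4) that defines the left side. If $v'h\le v'g$, the left side
is at most $\ell(g;M+g\mu')$. Otherwise
\[
(M+h\mu')'v=(M+g\mu')'v+(v'h-v'g)\mu\in\C,
\]
and so $v'h\le\ell(h;M+h\mu')$. \done

Fix $\tau>0$. For real $\zeta$, put
\[
\omega_\zeta(h)=(\zeta+\tau h_1)_+^{\,n-p}\,e^{\tau^2|h|^2/2},\qquad h\in R^p .
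\]

\stat{Proposition 3.2}{There is a continuous function $\varepsilon(\zeta)\ge0$, positive for
$\zeta>0$, with the following property. Let ${\cal D}\subseteq R^p$ be any closed convex cone
containing $e_1$, and let ${\cal A}=\{h:|\pi_I(h;{\cal D})|\le c\}$ satisfy
$\nu({\cal A})=1-\alpha$. Then
\[
\int_{\cal A}\omega_\zeta\,d\nu\le(1-\alpha)\int\omega_\zeta\,d\nu-\varepsilon(\zeta).
\]}

\pf Write $h=\rho\,(s,\sqrt{1-s^2}\,w)$, where $\rho=|h|$, $-1<s<1$, and $w$ is a unit vector in
$R^{p-1}$. Under $\nu$ these three variables are independent, and $s$ is symmetric about $0$.

First fix $\rho$ and $w$. We have $|\pi_I(h;{\cal D})|^2=\rho^2-m(s)^2$, where
\[
m(s)=\max\{a'h:\ a\in{\cal D}^\circ,\ |a|\le1\}\ge0 .
\]
Let $s>0$ and let $a=(a_1,a_2)\in R\times R^{p-1}$ be a maximizer. Then $a_1\le0$ since
$e_1\in\cal D$, and so $a'h\ge0$ forces $a_2'w\ge0$. Using the same $a$, we get
$m(\tilde s)\ge m(s)$ whenever $|\tilde s|\le s$. Hence $\{s:h\in{\cal A}\}$ is a disjoint union
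of a symmetric interval $J$ and a set $J_-\subseteq(-1,0]$, either of which may be empty.

The function $f(x)=(\zeta+\tau x)_+^{n-p}$ is nondecreasing, and it is convex because $n>p$. Its
even part is therefore nondecreasing in $|x|$. Chebyshev's association inequality in the
variable $|s|$ gives $\E_s[f(\rho s)1_J]\le P(J)\,\E_sf(\rho s)$. On $J_-$, Jensen's inequality
gives $f(\rho s)\le f(0)\le\E_sf(\rho s)$. Adding the two bounds and integrating over $w$ and
$\rho$, we obtain
\begin{equation}
\int_{\cal A}\omega_\zeta\,d\nu\le\E[F(\rho)\,\bar\omega(\rho)], \tag{3.1}
\end{equation}
where $F(\rho)$ is the fraction of the sphere of radius $\rho$ that lies in $\cal A$, and
$\bar\omega(\rho)=e^{\tau^2\rho^2/2}\,\E_sf(\rho s)$.

Now let $\rho$ vary. The set $\cal A$ is star-shaped about $0$, so $F$ is nonincreasing, and
$\E F(\rho)=1-\alpha$. The function $\E_sf(\rho s)$ is even and convex in $\rho$, and is at least
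$f(0)$. Thus $\bar\omega$ is nondecreasing on $[0,\infty)$, strictly so if $\zeta>0$. With
$\tilde\rho$ an independent copy of $\rho$,
\begin{equation}
(1-\alpha)\E\bar\omega-\E[F\bar\omega]=
\E\big[1\{\rho<\tilde\rho\}\,(F(\rho)-F(\tilde\rho))\,(\bar\omega(\tilde\rho)-\bar\omega(\rho))\big],
\tag{3.2}
\end{equation}
and the integrand is nonnegative. Define $c_0>0$ by $\nu\{h_1>c_0\}=\alpha$. Since
$|\pi_I(h;{\cal D})|\ge h_1$, we have $c\ge c_0$, and so $F=1$ on $[0,c_0]$. Restricting (3.2) to
$\rho\le c_0/2$ and $\tilde\rho>c_0$ bounds it below by
\[
\varepsilon(\zeta)=\alpha\,P(\rho\le c_0/2)\,\{\bar\omega(c_0)-\bar\omega(c_0/2)\}.
\]
This does not depend on $\cal D$. Together with (3.1) it proves the proposition. \done

\subs{3.2 Unbiasedness}

\stat{Theorem 3.1}{Let $\C\ne\{0\}$ be any closed convex cone, $n>p$ and $0<\alpha<1/2$. For every
$\Sigma\in\cal M$ and every $\theta\in\C\setminus\{0\}$,
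\[
P_{0,\Sigma}\{\pv<\alpha\}=\alpha<P_{\theta,\Sigma}\{\pv<\alpha\}.
\]
That is, the CST is similar and strictly unbiased for the problem (1.1).}

\pf The equality was noted in Section 2.3. For the inequality, take $\Sigma=I$ and
$\sqrt n\,\theta=\tau e_1$, with $\tau>0$ and $e_1\in\C$.

Orthogonalize the columns of $X$ from the last to the first. This gives $X=\Gamma R$, where
$\Gamma'\Gamma=I$ and $R$ is lower triangular with positive diagonal. Put $h=\Gamma'u$, so that
$y=R'h$, and let $x$ be the first column of $R$. We use Bartlett's decomposition (Muirhead [9],
Section 3.2). Under $H_0$, the vector $h$, the vector $x$ and the remaining columns of $R$ are
independent, $h$ has law $\nu$, and $x$ has density proportional to
$(x_1)_+^{n-p}e^{-|x|^2/2}$ on $R^p$.

The likelihood ratio of the alternative is $\exp(\tau x'h-\tau^2/2)$. So under the alternative
the remaining columns are still independent of $(x,h)$, and the law of $(x,h)$ is proportional to
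\[
(x_1)_+^{n-p}\,e^{-|x-\tau h|^2/2}\,e^{\tau^2|h|^2/2}\,dx\,\nu(dh).
\]
Substitute $z=x-\tau h$, and let $M$ be the matrix $R$ with its first column replaced by $z$. Then
$R=R_h$, where
\[
R_h=M+\tau he_1' .
\]
The law of $(M,h)$ is $\omega_{z_1}(h)\,\nu(dh)\,\Lambda(dM)$. Here $\Lambda$ is a constant
multiple of the product of $e^{-|z|^2/2}dz$ and the law of the remaining columns.

Fix $M$ and put $\psi(h)=\ell(h;R_h)$. The accepted values of $h$ form the set
\[
{\cal B}_M=\{h:\ |h|<1,\ z_1+\tau h_1>0,\ \psi(h)\le c(R_h)\}.
\]
We claim that
\begin{equation}
\int_{{\cal B}_M}\omega_{z_1}\,d\nu\le(1-\alpha)\int\omega_{z_1}\,d\nu-\varepsilon(z_1).
\tag{3.3}
\end{equation}
The right side is nonnegative by Proposition 3.2, so we may assume that ${\cal B}_M$ is not
empty.

Let $g\in{\cal B}_M$. If $\psi(h)\le\psi(g)$, then Proposition 3.1 with $\mu=\tau e_1$ gives
$\ell(h;R_g)\le\psi(g)\le c(R_g)$. Thus
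\begin{equation}
\{h\in{\cal B}_M:\psi(h)\le\psi(g)\}\subseteq{\cal A}_g:=\{h:\ell(h;R_g)\le c(R_g)\}. \tag{3.4}
\end{equation}
By the definition of $c(R_g)$, we have $\nu({\cal A}_g)=1-\alpha$. Since $R_g$ is lower
triangular, $R_g'e_1=(z_1+\tau g_1)e_1\in\C$. Hence the cone $\{v:R_g'v\in\C\}$ contains $e_1$,
and Proposition 3.2 applies to ${\cal A}_g$. The bound (3.3) therefore holds with ${\cal B}_M$
replaced by the left side of (3.4).

Choose $g_1,g_2,\ldots$ in ${\cal B}_M$ with $\psi(g_i)$ increasing to $\sup_{{\cal B}_M}\psi$,
taking a constant sequence if the supremum is attained. The corresponding sets on the left of
(3.4) increase to ${\cal B}_M$, and (3.3) follows by monotone convergence.

Integrating (3.3) with respect to $\Lambda$ shows that the probability of acceptance is at most
$1-\alpha-\int\varepsilon(z_1)\,\Lambda(dM)$. This is less than $1-\alpha$, because
$\Lambda\{z_1>0\}>0$. \done

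\subs{3.3 Comparison with a known covariance matrix}

Hotelling's test and Tang's test are also unbiased, but they ignore all or most of the
restriction. The next result shows that the CST retains it. Let $\pv_\Sigma$ be the
chi-bar-square $p$-value of the LRT for (1.1) when $\Sigma$ is known.

\stat{Theorem 3.2}{There is an absolute constant $K$ such that, for all $n>p$, all $\C$, all
$\theta\in\C$ and all $\Sigma\in\cal M$,
\[
\E_{\theta,\Sigma}\,\big|\min(\pv,\tfrac12)-\min(\pv_\Sigma,\tfrac12)\big|
\le K\,\frac{p+\log n}{\sqrt n}.
\]}

\pf Take $\Sigma=I$, and put $\mu=\sqrt n\,\theta$, $m=p+\log n$ and $\eta=m/\sqrt n$. We may
assume that $\eta$ is below a small absolute constant. All implied constants are absolute. Let
\[
q(z;A)=\|\pi_A(z;\C)\|_A=\max_{\vartheta\in\C,\ |\vartheta|=1}
\frac{(\vartheta'A^{-1}z)_+}{(\vartheta'A^{-1}\vartheta)^{1/2}} .
\]
If $\|A-I\|\le1/2$ in operator norm, the last expression shows that
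\begin{equation}
|q(z;A)-q(\tilde z;I)|\le|z-\tilde z|+O(\|A-I\|\,|z|). \tag{3.5}
\end{equation}
Let $G$ and $Z$ be as in Section 2.3, independent of $X$. Put $A=V/n$, $y^*=V^{1/2}Z/|G|$ and
$\bar F(r)=P\{q(Z;I)\ge r\}$. Then
\[
\pv=P\{q(y^*;A)\ge q(y;A)\mid X\},\qquad \pv_\Sigma=\bar F(q(y;I)).
\]
The function $\min(\bar F,\frac12)$ is Lipschitz on $R$ with an absolute constant, since
$w_0\le1/2$ and the densities of $\chi_j$, $j\ge1$, are uniformly bounded.

The singular values of a $k\times l$ standard normal matrix, $k\ge l$, lie within $\sqrt l+t$ of
$\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek [1], Theorem II.13).
Take $t^2=2\log n$. For an absolute $K_0$, each of the following holds with probability
$1-O(1/n)$:
\[
|y-\mu|\le K_0\sqrt m,\qquad \|S/n-I\|\le K_0\sqrt{m/n},
\]
\[
|Z|\le K_0\sqrt m,\qquad \big||G|/\sqrt n-1\big|\le K_0\sqrt{m/n}.
\]
Fix $X$ satisfying the first two bounds.

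Suppose that $|\mu|\le10K_0\sqrt m$. Then $\|A-I\|=O(\sqrt{m/n})$. By (3.5),
$q(y;A)-q(y;I)=O(\eta)$, and under the last two bounds $q(y^*;A)-q(Z;I)=O(\eta)$. The Lipschitz
property shows that the truncated $p$-values differ by $O(\eta)$.

Suppose that $|\mu|>10K_0\sqrt m$. Since $\mu\in\C$, we have $|y|\ge q(y;I)\ge9K_0\sqrt m$ and
$nW^2\le nD^2\le2K_0^2m$. Also $nB\ge\min(|y|^2/3,\,n/2)$, so $nQ>4K_0^2m$. Under the last two
bounds, $q(y^*;A)^2\le n|Z|^2/|G|^2\le4K_0^2m$ and $q(Z;I)\le K_0\sqrt m$. Hence both $p$-values
are $O(1/n)$. \done

\sect{4. The cone as the null hypothesis}

The second one-sided problem of Perlman [11] is
\begin{equation}
H_0^*:\theta\in\C\quad\hbox{vs.}\quad H_1^*:\theta\notin\C . \tag{4.1}
\end{equation}
It includes the testing of moment inequalities $\theta\le0$. The LRT rejects for large $D$, or
equivalently for large $W$. Conditioning on $V$ makes it exact at $\theta=0$, and the question is
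whether the level is kept on the rest of $\C$.

Neither normality nor $n>p$ is needed in this section. Let $\cal G$ be a compact group of
$n\times n$ orthogonal matrices, with Haar probability measure $\lambda$. Assume only that
\begin{equation}
X=\sqrt n\,u\theta'+E,\qquad OE\ \hbox{has the same law as}\ E\ \hbox{for all}\ O\in{\cal G}.
\tag{4.2}
\end{equation}

\subs{4.1 The randomization LRT}

Define $W(X)$ by (2.2), with a supremum in place of the maximum, and let
\[
\pv^*=\lambda\{O:W(OX)\ge W(X)\}.
\]

\stat{Theorem 4.1}{Under (4.2), for all $n$ and $p$, every closed convex cone $\C$ and every
$\theta\in\C$, we have $P\{\pv^*\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$.}

\pf The closure of $X\C^\circ$ and the cone $\{v:X'v\in\C\}$ are polar to each other in $R^n$.
Moreau's decomposition of $u$ gives $W(X)^2=1-\ell(u;X)^2$.

Put $\mu=\sqrt n\,\theta$ and $\Psi(E)=\ell(u;E+u\mu')$, so that $\Psi(E)=\ell(u;X)$. For
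$O\in\cal G$ and $h=O'u$,
\[
\ell(u;OX)=\ell(h;E+u\mu'),\qquad \Psi(OE)=\ell(h;E+h\mu').
\]
Proposition 3.1 gives $\ell(u;OX)\le\max\{\Psi(E),\Psi(OE)\}$. Therefore
\begin{equation}
\Psi(OE)\le\Psi(E)\quad\Longrightarrow\quad W(OX)\ge W(X), \tag{4.3}
\end{equation}
and $\pv^*\ge\lambda\{O:\Psi(OE)\le\Psi(E)\}$. The right side is the randomization $p$-value of a
fixed function of the invariant matrix $E$. It is at most $\alpha$ with probability at most
$\alpha$ (Lehmann and Romano [7], Section 15.2). \done

Since (4.3) holds for each $O$, the theorem also covers the usual Monte Carlo version, which uses
the identity and a random sample from $\cal G$.

Take for $\cal G$ the sign changes and for $\C$ the negative orthant. Then $W$ is an increasing
function of the statistic $T_+$ of Koning and Bekker [4], and Theorem 4.1 proves that their
Algorithm 1 with $T_+$ controls the size in finite samples. The idea of comparing with a function
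of $E$ is theirs. They sought the stronger inequality $\ell(u;OX)\le\Psi(OE)$, but (4.3) is
enough.

In the normal model with $n>p$ and $\C\ne R^p$, take the full orthogonal group. As in
Section 2.3, for $W>0$,
\[
\pv^*=\sum_{j=1}^p w_{p-j}(V)\,\bar G_j(W^2).
\]
For $\alpha<1/2$ this gives a test of (4.1) whose size is exactly $\alpha$ for each $\Sigma$. As
$\C^\circ$ lies in a half-space, $\pv^*\le\frac12\{\bar G_{p-1}(W^2)+\bar G_p(W^2)\}$, which is
Perlman's least favourable $p$-value for the orthant.

\subs{4.2 The finite union-intersection test}

The finite union-intersection test (FUIT) of $\theta\le0$ uses the largest coordinatewise $t$
statistic, called $t_{\max}$ in [4]. This is an increasing function of $\max_j u'x_j/|x_j|$, where
the $x_j$ are the columns of $X$. It maximizes over the edges of $\C^\circ$ only.

Let the entries of $X$ be independent and equal to $1$ or $-3$ with probability $1/2$ each. Then
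(4.2) holds for the sign changes, with every $\theta_j=-1$. With probability $1-(1-2^{-n})^p$,
some column consists of ones, and the maximum equals $1$. After a sign change $O$, the maximum
can equal $1$ only if some $Ox_j$ is constant. This forces $x_j$ to be constant and $O=\pm I$. We
have proved the following.

\stat{Proposition 4.1}{For all $n$ and $p$ there is a model (4.2) with $\theta\le0$ in which the
sign-change $p$-value of the FUIT is at most $2^{1-n}$ with probability at least
$1-(1-2^{-n})^p$.}

For $n=6$ and $p=200$, the nominal $5\%$ test rejects a true null hypothesis with probability
above $0.95$. The inequalities involved are strict, so the example survives the addition of
small bounded symmetric noise with a density.

\sect{5. Wald's criterion}

A level-$\alpha$ test is $\alpha$-admissible if no level-$\alpha$ test is at least as powerful
throughout $H_1$ and more powerful somewhere. It is $d$-admissible if no test has error
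probabilities that are nowhere larger and somewhere smaller. A standard compactness argument
(see [7], Section 6.7, for these notions) adds both properties to Theorem 3.1.

Let $\Phi$ be the class of level-$\alpha$ tests of (1.1) that are at least as powerful as the CST
throughout $H_1$. Power functions are continuous, so every member of $\Phi$ is similar. Let
$(\theta_i,\Sigma_i)$ be a dense sequence in $H_1$. The class $\Phi$ is nonempty and weakly
compact, so some $\varphi^*\in\Phi$ maximizes $\sum_i2^{-i}\E_{\theta_i,\Sigma_i}\varphi$. A test
that dominates $\varphi^*$ in either sense belongs to $\Phi$. It must then have the same power at
every $(\theta_i,\Sigma_i)$, and hence throughout $H_0$ and $H_1$, which is a contradiction. This
gives the following.

\stat{Theorem 5.1}{For every $\C$, every $n>p$ and every $0<\alpha<1/2$, the problem (1.1) has a
test that is similar, strictly unbiased, $\alpha$-admissible and $d$-admissible, and is at least
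as powerful as the CST throughout $H_1$.}

\sect{6. General remarks}

The normal-theory results depend on the data only through independent $y\sim N_p(\mu,\Sigma)$ and
a Wishart matrix $S$ with at least $p$ degrees of freedom. They therefore apply to two-sample
comparisons and to any single contrast in a multivariate linear model.

For fixed $n$, the power of the CST need not tend to $1$ along a boundary ray of $\C$, since
$Q\le1-W^2$. This is easily repaired. For any $\lambda>0$, calibrate $\max(Q,\lambda T^2)$
conditionally on $V$. Proposition 3.1 remains true when $\ell$ is replaced by its maximum with a
fixed function of $h$. The sets ${\cal A}_g$ are now intersected with balls about the origin, whose
radii are bounded away from zero, and the proof of Proposition 3.2 applies with a smaller $c_0$.
The modified test is thus similar and strictly unbiased. Its critical value is bounded, so its
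power tends to $1$ as $\theta'\Sigma^{-1}\theta\to\infty$.

Three limitations remain. The test of Theorem 5.1 is not explicit, and we do not claim that the
CST itself is admissible. Theorem 2.1 concerns fixed critical values, and we have not shown that
the power of the CST is monotone along rays. Finally, Theorem 3.1 does not cover the conditional
versions of $L$ and $U$, because the exchange inequality requires a statistic that is a maximum
of linear functions of $h$.

\sect{References}

\begin{enumerate}
\item K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces.
In: Handbook of the Geometry of Banach Spaces, Vol.\ I. North-Holland, Amsterdam, 2001, 317-366.

\item E. Glimm, M.S. Srivastava, J. L\"auter, Multivariate tests of normal mean vectors with
restricted alternatives. Comm. Statist. Simulation Comput. 31 (2002) 589-604.

\item X. Hu, F.T. Wright, Monotonicity properties of the power functions of likelihood ratio tests
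for normal mean hypotheses constrained by a linear space and a cone. Ann. Statist. 22 (1994)
1547-1554.

\item N. Koning, P. Bekker, Exact testing of many moment inequalities against multiple violations.
arXiv:1904.12775 (2019).

\item A. Kud\^o, A multivariate analogue of the one-sided test. Biometrika 50 (1963) 403-418.

\item J. L\"auter, Exact $t$ and $F$ tests for analyzing studies with multiple endpoints.
Biometrics 52 (1996) 964-970.

\item E.L. Lehmann, J.P. Romano, Testing Statistical Hypotheses. 3rd edition. Springer, New York,
2005.

\item M.B. McCoy, J.A. Tropp, From Steiner formulas for cones to concentration of intrinsic
volumes. Discrete Comput. Geom. 51 (2014) 926-963.

\item R.J. Muirhead, Aspects of Multivariate Statistical Theory. Wiley, New York, 1982.

\item H. Mukerjee, T. Robertson, F.T. Wright, A probability inequality for elliptically contoured
densities with applications in order restricted inference. Ann. Statist. 14 (1986) 1544-1554.

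\item M.D. Perlman, One-sided testing problems in multivariate analysis. Ann. Math. Statist. 40
(1969) 549-567.

\item M.D. Perlman, L. Wu, The emperor's new tests. Statist. Sci. 14 (1999) 355-369.

\item P.K. Sen, M.-T. Tsai, Two-stage likelihood ratio and union-intersection tests for one-sided
alternatives: multivariate mean with nuisance dispersion matrix. J. Multivariate Anal. 68 (1999)
264-282.

\item M.J. Silvapulle, P. Silvapulle, A score test against one-sided alternatives.
J. Amer. Statist. Assoc. 90 (1995) 342-349.

\item D.I. Tang, Uniformly more powerful tests in a one-sided multivariate problem.
J. Amer. Statist. Assoc. 89 (1994) 1006-1011.

\item M.-T. Tsai, Towards a unified theory for testing statistical hypothesis: Multinormal mean
with nuisance covariance matrix. arXiv:2411.12532 (2024).

\item Y. Wang, M.P. McDermott, Conditional likelihood ratio test for a nonnegative normal mean
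vector. J. Amer. Statist. Assoc. 93 (1998) 380-386.
\end{enumerate}

\end{document}
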